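# The Worst-Case Cost of Unknown Data Association in Planar Linear-Gaussian SLAM: Exponential Mapping Time, and a Sharp Noise Threshold for Accurate Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how long a robot needs, in the worst case, to map $N$ landmarks that look alike. The setting is planar linear-Gaussian SLAM with bounded speed, bounded sensor range, and the option of restarting from a known pose. Landmarks are at least one unit apart, form a connected map, and lie within distance $N$ of the start. At every fixed positive level of motion and sensor noise, reaching a small fixed accuracy takes $e^{\Theta(N)}$ steps, whereas polynomially many suffice when correspondences are known. The lower bound holds for every estimator and every adaptive exploration strategy, on a circular loop of evenly spaced landmarks. When the sensor noise is small compared with the motion noise, but not polynomially small in $N$, we also locate a sharp threshold, at motion variance $1/(16\ln N)$. Below it, nearest neighbor data association maps every such environment in $O(N^2\log N)$ steps. Above it, every algorithm needs $\exp(N^{\Omega(1)})$ steps, however many hypotheses it maintains.

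## 1 Introduction

In simultaneous localization and mapping (SLAM), a robot estimates the locations of landmarks from relative measurements taken along an uncertain path. If every measurement names the landmark that produced it, the linear-Gaussian version of the problem is well understood. The Kalman filter computes the exact posterior, and both its convergence [4] and its accuracy [7] have been analyzed.

Landmarks rarely carry names, and deciding which one was observed is the *data association problem*. The simplest rule assigns each measurement to the nearest landmark in the current map. More elaborate methods test several measurements jointly [8], maintain multiple hypotheses [10], or use soft assignments [1, 9]. Others optimize over correspondences and map together, in a regime where landmarks are far apart relative to the noise [14].

FastSLAM, described by Thrun, Montemerlo, Koller, Wegbreit, Nieto and Nebot [12], gives each particle its own data association. Its authors show experimentally that it tolerates motion noise under which a single-hypothesis filter fails. Their convergence analysis assumes known correspondences. They list convergence in more realistic problems, and its speed, as open, and they ask whether the number of particles must grow polynomially or exponentially with the size of a loop. These questions lead to a more basic one, which concerns the data and not a particular filter. Can *any* method map a large loop in polynomial time when correspondences are unknown?

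This article shows that in the worst case none can. We work in the planar linear-Gaussian model of [12], with bounded speed, bounded sensor range, and restarts from a known pose. For connected maps of $N$ separated landmarks within distance $N$ of the start, we prove three results.

1. At any fixed positive noise level, no robot can distinguish a circular loop of $N$ evenly spaced landmarks from the same loop turned by half a spacing in fewer than $e^{cN}$ steps.
2. At any fixed noise level, every map can be recovered to any fixed accuracy in $e^{CN}$ steps. With known correspondences, $O(N^4\log N)$ steps suffice.
3. For accurate sensors whose noise is not polynomially small, polynomial mapping time ends at a sharp threshold in the motion noise. Nearest neighbor association reaches this threshold. Multiple hypotheses therefore cannot raise the worst-case noise tolerance, even by a constant factor.

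To our knowledge, these are the first superpolynomial statistical lower bound and the first sharp noise threshold for SLAM with unknown data association.

The closest earlier result that we know concerns a different problem. Rivkin, Valiant and Valiant [11] show that recovering a string of $n$ probabilities from traces with deletions can require $e^{\Omega(\sqrt n)}$ traces. They hide the phase of a periodic pattern under a smooth envelope. Our example also hides a phase. Here, however, the observer chooses its motion adaptively and may stay in the environment for exponentially long, and the bound is fully exponential. The underlying effect is related to cycle slips in phase-locked loops [13] and to the smoothing of lattices by Gaussians [6]. Our proofs also use two classical devices: extracting a Bernoulli part from a distribution [5], and Fourier deconvolution [2], which we combine with polynomial extrapolation [3].

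## 2 The SLAM Problem with Unknown Data Association

A map $\Theta$ is a set of $N$ points in the plane. The robot starts at $s_0=0$. At time $t\ge1$ it chooses a control $u_t$ with $|u_t|\le1$ and moves to

$$s_t=s_{t-1}+u_t+\delta_t,\qquad \delta_t\sim\mathcal N(0,\sigma^2I). \tag{1}$$

Alternatively it may *restart*, which sets $s_t=0$. Restarts model repeated runs from a common depot. After each step the robot receives a *scan*. This is the unordered list of the measurements

$$z=\theta-s_t+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\tau^2I), \tag{2}$$

one for every $\theta\in\Theta$ with $|\theta-s_t|\le\rho$. All noise variables are independent, $\sigma,\tau>0$, and the sensor range $\rho\ge2$ is fixed. As in [12], the robot in effect has a perfect compass.

The *history* $h_t$ consists of the controls and scans up to time $t$. A *strategy* chooses each action from the history, possibly at random. The robot knows $N$, $\sigma$, $\tau$ and $\rho$, and its computation is not restricted.

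We consider the class $\mathcal M_N$ of maps with three properties:

- All landmarks lie within distance $N$ of the origin.
- Any two landmarks are at distance at least $1$.
- The graph that joins landmarks at distance at most $\rho-1$ is connected.

Fix an accuracy $\eta\in(0,1/8]$. An estimated map is *accurate* if, after a translation, its points can be matched one-to-one with those of $\Theta$ so that every error is at most $\eta$. The *mapping time* $T(N)$ is the least number of steps after which some strategy and estimator are accurate with probability at least $2/3$ for every $\Theta\in\mathcal M_N$. We write $T_{\rm known}(N)$ for the same quantity when each measurement also carries the identity of its landmark. Clearly $T_{\rm known}(N)\le T(N)$.

Throughout, $\nu=\min(\sigma,\tau,1)$, and $G_v$ is the density of $\mathcal N(0,vI)$. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

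## 3 A Loop That Cannot Be Mapped Quickly

Put $\alpha=2\pi/N$ and $r=1/(2\sin(\pi/N))$. For real $x$, define

$$\Theta_x=\big\{\,r\big(\cos\alpha(j+x),\ \sin\alpha(j+x)\big):j=1,\dots,N\big\}. \tag{3}$$

This is a loop of $N$ landmarks with unit spacing. It belongs to $\mathcal M_N$, and $\Theta_{x+1}=\Theta_x$.

**Theorem 1.** *There are constants $c,C>0$, depending only on $\rho$, with the following property. For all $N\ge3$, all $\sigma,\tau>0$, every strategy and every $T\ge1$, the total variation distance between the laws of $h_T$ in the maps $\Theta_0$ and $\Theta_{1/2}$ is at most*

$$C\,T\,\exp\!\big(-c\,\nu^2N\,e^{-1/(16\sigma^2)}\big). \tag{4}$$

*The same bound holds if the robot receives additional measurements whose law depends only on its pose, is the same in both maps, and is constant on the annulus $r/2\le|s|\le3r/2$.*

The proof is in Appendix A. The last sentence allows exact GPS outside the annulus. It also allows further landmarks, labeled or not, that are invisible from the annulus. With such landmarks the two environments need not be congruent.

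Every landmark of $\Theta_0$ is more than $1/2$ away from every landmark of $\Theta_{1/2}$. This yields a bound on the mapping time.

**Corollary 1.** $T(N)\ge c\exp\big(c\,\nu^2Ne^{-1/(16\sigma^2)}\big)$.

The corollary applies to FastSLAM with any number of particles, and to the exact posterior over maps and correspondences.

The following intuition, which is not part of the proof, explains the exponent. With probability roughly $p=e^{-1/(8\sigma^2)}$ per step, the motion error is half a spacing, and the robot may miscount the landmarks by one. It can correct its count only through the direction of the loop, which changes by $2\pi/N$ per landmark. The count thus gains variance at rate $p$, while information about it arrives at a rate of order $N^{-2}$. The two effects balance at a variance of order $N\sqrt p$. A smooth distribution with this variance looks almost the same on the integers as on the half-integers, up to an error exponentially small in $N\sqrt p$.

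## 4 Mapping Time at a Fixed Noise Level

Exponential time is also sufficient, even when the noise is much larger than the landmark spacing.

**Theorem 2.** *Fix $\sigma,\tau>0$. There are constants $c,C>0$, depending on $\sigma,\tau,\rho,\eta$, such that for all large $N$,*

$$e^{cN}\le T(N)\le e^{CN},\qquad cN^2\le T_{\rm known}(N)\le CN^4\log N. \tag{5}$$

The estimator behind the bound $T(N)\le e^{CN}$ never assigns a measurement to a landmark. The robot drives repeatedly from the depot to a grid of targets and averages Fourier statistics of the scans taken there. It then outputs a map that explains the averages. The details are in Appendix B.

Since $\eta$ can be arbitrarily small, the map is recoverable without correspondences at every noise level. What correspondences change is the worst-case time, from exponential to polynomial.

## 5 A Sharp Threshold for Data Association

### 5.1 A Single-Hypothesis Algorithm

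The following algorithm has a small tolerance parameter $a>0$. It keeps one pose estimate $\hat s$ and one list of landmark estimates $\hat\theta_b$, each marked *tentative* or *final*.

1. **Finding the map.** Restart, and drive for $2N$ steps with a constant unit control in a uniformly random direction. Repeat until a scan is nonempty. Choose a measurement $z$ in that scan and call its landmark the root. Give the root the final estimate $0$, and set $\hat s=-z$.

2. **Moving and associating.** From now on each step has a target $g$ and uses the control $g-\hat s$. The target starts at $\hat s$ and moves by at most $1/2$ per step. Assign a measurement $z$ to the estimate nearest to $g+z$ if their distance is less than $1/2$. Set $\hat s=\hat\theta_b-z_b$, where $z_b$ is a measurement assigned to a final landmark $b$. Every unassigned measurement $z$ creates a tentative estimate $\hat s+z$.

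3. **Surveying a final landmark $b$.** Hold the target at $\hat\theta_b$ for scans numbered $0,\dots,N$. The *children* of $b$ are the tentative landmarks $d$ with $|z_d-z_b|\le\rho-1+a$ in scan $0$. Order them lexicographically by $z_d-z_b$ in that scan. Give each child a final estimate, equal to $\hat\theta_b$ plus the average of $z_d-z_b$ over scans $1,\dots,N$.

4. **Exploring.** Move the target straight to the root. Survey the resulting tree depth first, moving the target along its edges.

The rule in Step 2 is nearest neighbor data association with a fixed gate. No decision is ever revised.

### 5.2 The Threshold

**Theorem 3.** *Let $\sigma^2=\kappa/\ln N$, with $\kappa>0$ fixed.*

*(a) If $\kappa<1/16$, there are $a,c>0$ such that the following holds whenever $\tau\le c/\sqrt{\ln N}$. For every map in $\mathcal M_N$, the algorithm above returns an accurate map in $O(N^2\log N)$ steps, with probability tending to one uniformly over $\mathcal M_N$.*

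*(b) If $\kappa>1/16$ and $\tau\ge N^{-o(1)}$, then*

$$T(N)\ge\exp\big(N^{\,1-1/(16\kappa)-o(1)}\big). \tag{6}$$

*(c) For every $\kappa$, if $N^{-o(1)}\le\tau\le1$, then $N^{2-o(1)}\le T_{\rm known}(N)\le O(N^4\log N)$.*

The proof is in Appendix C. All conditions on the sensor hold together when $N^{-o(1)}\le\tau=o(\sigma)$, for example when $\tau=1/\ln N$.

In this regime the critical standard deviation of the motion noise is $1/(4\sqrt{\ln N})$ landmark spacings. Below it, the single-hypothesis algorithm is optimal up to a factor $N^{o(1)}$, even among algorithms that are given the correspondences. Above it, every algorithm without correspondences needs superpolynomial time on some map.

## 6 Discussion

Data association is often treated as a computational difficulty, caused by the number of hypotheses. The results above show a statistical difficulty as well. On a regular loop, the information needed for an accurate map arrives exponentially slowly, whatever the robot does.

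These are worst-case results. They do not contradict the experiments in [12], where irregularly placed trees help to reject wrong hypotheses. The error that we force is a fixed fraction of the landmark spacing, and the coarse shape of the loop is not in question. At small noise the exponent in (4) is large only for very long loops.

Several questions remain. We have not matched the constants in the exponents of (5), nor proved an upper bound matching (6). The exact threshold is not determined when sensor and motion noise are comparable. It would also be useful to know how much irregularity in a map restores polynomial mapping time at a fixed noise level.

## Appendix A: The Lower Bound

We construct a signed combination of rotations that turns the joint law of history and pose in $\Theta_0$ into the corresponding law in $\Theta_{1/2}$. It leaves the history unchanged, and its error over a block of steps is exponentially small.

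Constants in this appendix depend only on $\rho$. We may assume that $\nu^2N$ exceeds a large constant, since (4) is otherwise trivial for a suitable $C$. In particular, $r\ge4\rho$ and $N\sigma^2\ge1$.

The landmarks visible from any pose then form a short arc. We list each scan in counterclockwise order along that arc, which only adds information. By conditioning on its internal randomness, we may take the strategy to be deterministic.

### A.1 Twisting the Plane

Let $R(\beta)$ be the matrix of rotation by $\beta$, defined also for complex $\beta$. Put

$$\chi(y)=\max\Big\{0,\ 1-\tfrac4r\,\mathrm{dist}\big(y,[r-\rho,r+\rho]\big)\Big\},\qquad \Phi_w(s)=R\big(\alpha w\,\chi(|s|)\big)\,s. \tag{7}$$

For real $w$, the maps $\Phi_w$ form a group. They preserve area and distance from the origin, and they fix every point outside the annulus of Theorem 1. Wherever a landmark could be visible, $\Phi_w$ is the rigid rotation by $\alpha w$.

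This has the following consequence for scans. Suppose the landmarks of $\Theta_0$ visible from $s$ have relative positions $v_1,\dots,v_m$. Then those of $\Theta_w$ visible from $\Phi_w(s)$ have relative positions $R(\alpha w)v_1,\dots,R(\alpha w)v_m$.

**Lemma 1.** *(a) For complex $w$ with $\alpha|w|\le1$ and all $s,s'\in\mathbb R^2$,*

$$|\Phi_w(s)-\Phi_w(s')-(s-s')|\le C\,\frac{|w|}N\,|s-s'|. \tag{8}$$

*(b) There is a constant $c_1\in(0,1)$ such that for every $m\in\mathbb R^2$,*

$$\int\min\big\{G_{\sigma^2}(y-m),\,G_{\sigma^2}(\Phi_1(y)-m)\big\}\,dy\ \ge\ p:=c_1\nu^2e^{-1/(8\sigma^2)}. \tag{9}$$

**Proof of Lemma 1.** We have $\|R(\alpha w\chi)-I\|\le C\alpha|w|$, and $y|\chi'(y)|\le6$ almost everywhere. Hence $s\mapsto\Phi_w(s)-s$ has Lipschitz constant at most $C\alpha|w|$. This is (a).

For (b), note that $y\chi(y)\le r+\rho$. The vector $v=\Phi_1(m)-m$ therefore satisfies $|v|\le\alpha(r+\rho)\le1+C/N$.

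Suppose $\sigma\le1$, and let $y$ lie in the disc of radius $\sigma^2$ about $m-v/2$. By (8) and $1/N\le\sigma^2$, both $|y-m|$ and $|\Phi_1(y)-m|$ are at most $1/2+C\sigma^2$. On this disc the integrand is at least $c\sigma^{-2}e^{-1/(8\sigma^2)}$, and the disc has area $\pi\sigma^4$.

If $\sigma>1$, use the disc of radius $\sigma$ instead. Both distances are then at most $C\sigma$, so the integral is at least a constant. *qed.*

Twisting changes the density of a step by a likelihood ratio. For a move from $s$ to $y$ under control $u$, and for a scan $z_1,\dots,z_m$ of landmarks at relative positions $v_1,\dots,v_m$, define

$$L_w^{\rm move}=\frac{G_{\sigma^2}(\Phi_w(y)-\Phi_w(s)-u)}{G_{\sigma^2}(y-s-u)},\qquad L_w^{\rm scan}=\prod_{i=1}^m\frac{G_{\tau^2}(z_i-R(\alpha w)v_i)}{G_{\tau^2}(z_i-v_i)}. \tag{10}$$

Both are entire functions of $w$, and both equal $1$ at $w=0$. For a restart we set $L_w^{\rm move}=1$.

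**Lemma 2.** *There is a constant $c_2>0$ such that the following holds for complex $w$ with $|w|\le c_2\nu N$. If $L_w$ is either ratio in (10), and its denominator is the sampling density, then*

$$E|L_w|^2\le1+C\,\frac{|w|^2}{\nu^2N^2}. \tag{11}$$

**Proof of Lemma 2.** Put $\beta=|w|/(\nu N)$. For a move, write $y=s+u+\sigma\zeta$ with $\zeta$ standard Gaussian. The argument of the numerator is $\sigma(\zeta+e)$, where $|e|\le C\beta(1+|\zeta|)$ by (8). Thus $L_w=e^Y$ with

$$|Y|\le C\beta(1+|\zeta|^2).$$

The same bound holds for a scan, with $\zeta$ the vector of normalized sensor errors, because $|v_i|\le\rho$ and $m\le C$.

For small $c_2$ this gives $E|L_w-1|^2\le E[|Y|^2e^{2|Y|}]\le C\beta^2$. It also shows, by dominated convergence, that $EL_w$ is analytic in $w$. For real $w$ the numerator is a probability density, since $\Phi_w$ preserves area, so $EL_w=1$. By analyticity $EL_w=1$ for complex $w$ too. Hence $E|L_w|^2=1+E|L_w-1|^2$. *qed.*

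### A.2 A Reference Process with Hidden Slips

Let $n$ be the largest even integer with

$$n\le\gamma\,\nu N\sqrt p, \tag{12}$$

where $\gamma>0$ is a small constant chosen below. We may assume $n\ge2$, since (4) is otherwise trivial. Divide time into blocks of $B=\lceil2n/p\rceil$ steps.

Let $M_x$ be the Markov kernel that advances the pair (history, pose) through one block in the map $\Theta_x$. It depends on $x$ only modulo $1$. We write $[h,s]$ for the unit mass at $(h,s)$, and $\|\cdot\|$ for the total mass of the absolute value of a signed measure.

Fix a starting pair $(h,s)$, and number the steps of the block $1,\dots,B$. We define a reference process with *base poses* $\bar s_t$, where $\bar s_0=s$, and auxiliary points $y_t$. It uses independent fair bits $b=(b_1,\dots,b_n)\in\{0,1\}^n$.

At step $t$, the strategy chooses an action from the history. Suppose it chooses a control $u_t$, and let $q(y)=G_{\sigma^2}(y-\bar s_{t-1}-u_t)$. Let $q_1$ be the probability density proportional to $\min\{q(y),q(\Phi_1(y))\}$. By (9), both $p\,q_1(y)$ and $p\,q_1(\Phi_{-1}(y))$ are at most $q(y)$. Hence there is a probability density $q_0$ with

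$$q(y)=p\,\frac{q_1(y)+q_1(\Phi_{-1}(y))}2+(1-p)\,q_0(y). \tag{13}$$

As long as fewer than $n$ bits have been used, we proceed as follows.

- With probability $p$, draw $\bar s_t$ from $q_1$, take the next unused bit $b_i$, and set $y_t=\Phi_{b_i}(\bar s_t)$.
- Otherwise, draw $\bar s_t$ from $q_0$ and set $y_t=\bar s_t$.

Once all bits are used, draw $y_t=\bar s_t$ from $q$. For a restart, set $y_t=\bar s_t=0$, and again use the next bit, if one remains, with probability $p$.

In all cases, generate the scan from the map $\Theta_0$ at the pose $\bar s_t$ and append it to the history. Any additional measurement allowed in Theorem 1 is also generated at $\bar s_t$. Its law is invariant under every real twist, so it needs no likelihood ratio.

Let $\omega$ consist of the base poses, the history, and the times at which bits are used. Let $k_t$ be the sum of the bits used up to step $t$. The construction has three properties.

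1. The bits $b$ are independent of $\omega$, because they influence only the points $y_t$.
2. At a step that is not a restart, $y_t$ has density $q$ given everything generated at earlier steps.
3. The event $\mathcal E$ that all $n$ bits are used is determined by $\omega$. By the Chernoff bound, $P(\mathcal E^c)\le e^{-n/4}$.

For real $x$ and complex $\lambda$, define

$$F_\lambda(x,b)=\prod_{t=1}^B L^{\rm move}_{\lambda(x+k_{t-1})}\;L^{\rm scan}_{\lambda(x+k_t)}. \tag{14}$$

Here the $t$-th move factor is evaluated for the move from $\bar s_{t-1}$ to $y_t$, and the $t$-th scan factor for the scan taken at $\bar s_t$. The dependence on $\omega$ is left implicit. Let $h'$ be the history at the end of the block.

**Lemma 3.** *For every real $x$,*

$$M_x[h,\Phi_x(s)]=E\Big(F_1(x,b)\,[h',\Phi_{x+k_B}(\bar s_B)]\Big). \tag{15}$$

*Write $F_\lambda(x,b)=\sum_{l\ge0}\lambda^lF^{(l)}(x,b)$. For fixed $\omega$, the coefficient $F^{(l)}$ is a polynomial of degree at most $2l$ in $(x,b)$. If $\gamma$ is small enough and $|x|\le n$, then*

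$$\|F^{(l)}(x,b)\|_2\le2^{-l}e^{n/100}, \tag{16}$$

*where $\|\cdot\|_2$ is the $L^2$ norm under the reference process.*

**Proof of Lemma 3.** Define

$$s_t=\Phi_{x+k_t}(\bar s_t)=\Phi_{x+k_{t-1}}(y_t),$$

and reweight the reference process by the factors of $F_1(x,b)$ in their temporal order. Each factor has conditional mean one.

By property 2 and preservation of area, the move factor gives $s_t$ the conditional density $G_{\sigma^2}(\,\cdot-s_{t-1}-u_t)$. A restart gives $s_t=0$. The scan factor gives the scan the law that it has at the pose $s_t$ in the map $\Theta_{x+k_t}$. This map equals $\Theta_x$, since $k_t$ is an integer. Under the new measure, history and pose therefore evolve as they do in $\Theta_x$, starting from $\Phi_x(s)$. This proves (15).

For fixed $\omega$, each factor of (14) has the form

$$1+\sum_{l\ge1}\lambda^l(x+k)^lf_l.$$

Here $k$ is a sum of bits, and $f_l$ depends on at most one bit, through $y_t$. The coefficient of $\lambda^l$ has degree at most $l+1\le2l$. Multiplying the factors proves the claim about degrees.

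Finally, let $|x|\le n$ and $|\lambda|=2$. Every subscript in (14) has modulus at most $4n\le4\gamma\nu N$. It is also determined before the variable in its factor is drawn. Lemma 2, applied conditionally to each of the $2B$ factors, gives

$$E|F_\lambda(x,b)|^2\le\exp\Big(\frac{CBn^2}{\nu^2N^2}\Big)\le\exp(C\gamma^2n)\le e^{n/50}$$

for small $\gamma$. The second inequality uses $B\le3n/p$ and (12). Cauchy's formula on the circle $|\lambda|=2$ now gives (16). *qed.*

### A.3 Cancellation

The next lemma is the source of the exponential gain. We write $|b|$ for the sum of the bits of $b$.

**Lemma 4.** *Let $b,b'\in\{0,1\}^n$ be independent and uniform, and let $H(b,b')$ be a polynomial of degree at most $n/2$. Then*

$$\sum_{K=0}^{2n}\Big|E\big[(-1)^{|b'|}H\,\mathbf 1\{|b|+|b'|=K\}\big]\Big|\le(2n+1)\,e^{-n/8}\,\|H\|_2. \tag{17}$$

**Proof of Lemma 4.** Put $\psi_\xi=(-1)^{|b'|}e^{i\xi(|b|+|b'|)}$. Each expectation in (17) is a Fourier coefficient of the function $\xi\mapsto E[H\psi_\xi]$. It suffices to bound this function by $e^{-n/8}\|H\|_2$.

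Expand $\psi_\xi$ in the orthonormal basis of parity functions of subsets of the $2n$ bits. For a single bit,

$$e^{i\xi b_j}=\frac{1+e^{i\xi}}2+(-1)^{b_j}\,\frac{1-e^{i\xi}}2.$$

For the factor $(-e^{i\xi})^{b'_j}$, the two coefficients are exchanged. The squared moduli of the coefficients of $\psi_\xi$ are therefore the probabilities of a random subset of the bits. This subset contains each $b_j$ with probability $\sin^2(\xi/2)$ and each $b'_j$ with probability $\cos^2(\xi/2)$, independently.

Its expected size is $n$ for every $\xi$. By Hoeffding's inequality, its size is at most $n/2$ with probability at most $e^{-n/4}$. The projection of $\psi_\xi$ onto polynomials of degree at most $n/2$ thus has norm at most $e^{-n/8}$. The Cauchy–Schwarz inequality completes the proof. *qed.*

Consider the half-integers $x_j=j-(n-1)/2$ for $j=0,\dots,n$. Let

$$a_j=\prod_{i\ne j}\frac{-x_i}{x_j-x_i}$$

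be the Lagrange weights for evaluation at $0$. They satisfy

$$\sum_ja_j=1,\qquad x_ja_j=A\,(-1)^j\binom nj2^{-n},\qquad |A|=\frac{2^n}{n!}\prod_i|x_i|\le(n+1)^2, \tag{18}$$

where $A$ does not depend on $j$. The last bound follows from $\prod_i|x_i|\le(n/2)!\,(n/2+1)!$ and $\binom n{n/2}\ge2^n/(n+1)$.

Define a linear operator $S$ on signed measures by

$$S[h,s]=\sum_ja_j\,[h,\Phi_{x_j}(s)]. \tag{19}$$

Since the weights sum to one, $S$ preserves the marginal law of the history.

**Lemma 5.** *For every starting pair $(h,s)$,*

$$\big\|(M_{1/2}S-SM_0)[h,s]\big\|\le Ce^{-n/10}.$$

**Proof of Lemma 5.** Call this signed measure $D$. Since $M_{1/2}=M_{x_j}$ for every $j$, Equation (15) gives

$$D=\sum_ja_j\,E\Big(\big(F_1(x_j,b)-F_1(0,b)\big)\,[h',\Phi_{x_j+k_B}(\bar s_B)]\Big).$$

Introduce $n$ further independent fair bits $b'$, and set $X=|b'|-(n-1)/2$. By (18),

$$D=A\,E\Big((-1)^{|b'|}H\,[h',\Phi_{X+k_B}(\bar s_B)]\Big),\qquad H=\frac{F_1(X,b)-F_1(0,b)}X. \tag{20}$$

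Write $H=\sum_{l\ge1}H^{(l)}$, where $H^{(l)}=(F^{(l)}(X,b)-F^{(l)}(0,b))/X$. The numerator is a polynomial divisible by $X$. For fixed $\omega$, therefore, $H^{(l)}$ is a polynomial of degree at most $2l$ in $(b,b')$. Since $1/2\le|X|\le n$, Equation (16) gives

$$\|H^{(l)}\|_2\le4\cdot2^{-l}e^{n/100}.$$

We bound the expectation in (20) in three parts.

- The event $\mathcal E^c$ contributes at most $P(\mathcal E^c)^{1/2}\|H\|_2\le4e^{-n/8}e^{n/100}$.
- On $\mathcal E$, the terms with $l>n/4$ contribute at most $8\cdot2^{-n/4}e^{n/100}$.
- On $\mathcal E$, we have $k_B=|b|$. Given $\omega$, the location of the unit mass in (20) then depends only on $|b|+|b'|$. By property 1, we may apply Lemma 4 conditionally on $\omega$ to the sum of the terms with $l\le n/4$. After averaging over $\omega$, they contribute at most $4(2n+1)e^{-n/8}e^{n/100}$.

Adding these bounds and multiplying by $|A|\le(n+1)^2$ proves the lemma. *qed.*

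**Proof of Theorem 1.** Let $\mu_k$ and $\mu'_k$ be the joint laws of history and pose after $k$ blocks, in $\Theta_0$ and $\Theta_{1/2}$ respectively. Every twist fixes the origin, so $\mu'_0=S\mu_0$. Moreover,

$$\mu'_{k+1}-S\mu_{k+1}=M_{1/2}(\mu'_k-S\mu_k)+(M_{1/2}S-SM_0)\mu_k.$$

A Markov kernel does not increase $\|\cdot\|$, and $\mu_k$ is a probability measure. Lemma 5 and induction give $\|\mu'_k-S\mu_k\|\le Cke^{-n/10}$.

The measures $S\mu_k$ and $\mu_k$ have the same history marginal, and $T$ steps are covered by at most $T$ blocks. Finally, (9) and (12) give $n\ge c\nu^2Ne^{-1/(16\sigma^2)}$. *qed.*

**Proof of Corollary 1.** Suppose one estimate is accurate for both maps. Then a translate of $\Theta_0$ can be matched to $\Theta_{1/2}$ with errors at most $2\eta$. Both maps have centroid $0$, so the translation has length at most $2\eta$. The untranslated maps are therefore matched with errors at most $4\eta\le1/2$.

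This is impossible, because the distance between the two sets is $2r\sin(\pi/2N)>1/2$. Success with probability $2/3$ on both maps thus requires total variation distance at least $1/3$, and Theorem 1 applies. *qed.*

We also record what the twist gives when correspondences are known.

**Lemma 6.** *If $\nu^2N$ is sufficiently large, then $T_{\rm known}(N)\ge c\nu^2N^2$.*

**Proof of Lemma 6.** Label the landmarks by the index $j$ in (3). Run the robot in $\Theta_0$, and reweight each step by the ratios (10) with $w=1/2$. The twisted poses $\Phi_{1/2}(s_t)$ and the labeled scans then evolve as they do in $\Theta_{1/2}$.

By Lemma 2, the total weight after $T$ steps has mean one and variance at most $\exp(CT/(\nu N)^2)-1$. The total variation distance is at most half the square root of this variance. It can reach $1/3$ only if $T\ge c\nu^2N^2$. *qed.*

## Appendix B: Upper Bounds at a Fixed Noise Level

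Constants may now depend on $\sigma,\tau,\rho,\eta$, and $N$ is large. A *run* with target $V\in[-2N,2N]^2$ consists of a restart followed by $4N$ steps with control $V/(4N)$. It ends at $V+W$, where $W\sim\mathcal N(0,vI)$ and $v=4N\sigma^2$. We use only its last scan.

**Lemma 7.** *$T_{\rm known}(N)\le CN^4\log N$, uniformly over bounded $\sigma$ and $\tau$.*

**Proof of Lemma 7.** Make $CN^3\log N$ runs with independent uniform targets. With probability tending to one, every run has $|W|\le N/2$. Condition on this event.

For each such value of $W$, a landmark $\theta$ is seen with probability exactly $\pi\rho^2/(16N^2)$. Being seen therefore does not change the law of $W$. The sightings $V+z=\theta-W+\varepsilon$ are independent, have mean $\theta$, and are sub-Gaussian with variance parameter $O(N)$.

With probability tending to one, every landmark has at least $C'N\log N$ sightings, where $C'$ grows with $C$. For large $C$, a union bound shows that with probability tending to one all $N$ sample means are within $\eta$ of their landmarks. *qed.*

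Without correspondences we use the statistic $\sum_ze^{i\xi\cdot z}$, summed over the last scan of a run. Its modulus is at most $N$, and its mean is

$$f_\Theta(V,\xi)=e^{-\tau^2|\xi|^2/2}\sum_{\theta\in\Theta}\int_{|y|\le\rho}e^{i\xi\cdot y}\,G_v(\theta-y-V)\,dy. \tag{21}$$

This formula defines an entire function of $V\in\mathbb C^2$, with $|f_\Theta(V,\xi)|\le Ne^{|\mathrm{Im}\,V|^2/(2v)}$. Writing $\widehat\Theta(\xi)=\sum_{\theta}e^{i\xi\cdot\theta}$, we have

$$\int_{\mathbb R^2}f_\Theta(V,\xi)\,e^{i\xi\cdot V}\,dV=\pi\rho^2\,e^{-(v+\tau^2)|\xi|^2/2}\,\widehat\Theta(\xi). \tag{22}$$

Runs are available only for targets in a bounded square, so we must extrapolate. Let $\Gamma$ be the equally spaced $J\times J$ grid in $[-2N,2N]^2$ that includes the corners.

**Lemma 8.** *For each fixed $K$ there are $J=O(N)$ and a constant $C$ such that, for all $\Theta,\Theta'\in\mathcal M_N$ and $|\xi|\le K$,*

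$$|\widehat\Theta(\xi)-\widehat{\Theta'}(\xi)|\le e^{CN}\max_{V\in\Gamma}|f_\Theta(V,\xi)-f_{\Theta'}(V,\xi)|+e^{-N}. \tag{23}$$

**Proof of Lemma 8.** Put $g(x)=f_\Theta(2Nx,\xi)-f_{\Theta'}(2Nx,\xi)$, and let $m$ be the maximum in (23). Solving (22) for $\widehat\Theta$ multiplies errors by at most $e^{C_0N}$, for some constant $C_0$.

For $\Lambda\ge2$, the region $|V|_\infty>2\Lambda N$ contributes at most

$$N\pi\rho^2\,P(|W|\ge\Lambda N)=N\pi\rho^2e^{-\Lambda^2N/(8\sigma^2)}$$

to the integral in (22), for either map. Fix $\Lambda$ so large that this is at most $e^{-(C_0+2)N}$.

It remains to bound $g$ on $[-\Lambda,\Lambda]^2$. Put $\Lambda'=2\Lambda(2e\Lambda)^2$. On the complex polydisc of radius $\Lambda'$ we have $|g|\le2Ne^{N\Lambda'^2/\sigma^2}$. Let $Q$ be the Taylor polynomial of $g$ of degree less than $J$ in each variable. By Cauchy's estimates, on $[-\Lambda,\Lambda]^2$,

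$$|g-Q|\le E_0:=16Ne^{N\Lambda'^2/\sigma^2}(\Lambda/\Lambda')^J.$$

For $J$ equally spaced nodes in $[-1,1]$, the absolute values of the Lagrange basis polynomials at any point of $[-\Lambda,\Lambda]$ sum to at most

$$\sum_{j=0}^{J-1}\frac{(\Lambda(J-1))^{J-1}}{j!\,(J-1-j)!}\le(2e\Lambda)^J.$$

Interpolating $Q$ in both variables gives

$$\sup_{[-\Lambda,\Lambda]^2}|g|\le(2e\Lambda)^{2J}(m+2E_0)=(2e\Lambda)^{2J}m+32Ne^{N\Lambda'^2/\sigma^2}\,2^{-J}.$$

Take $J$ to be a multiple of $N$ so large that the last term is at most $e^{-(C_0+2)N}$. The square $|V|_\infty\le2\Lambda N$ has area $O(N^2)$. Substituting both bounds into (22) proves (23). *qed.*

**Proof of Theorem 2.** Corollary 1 and Lemmas 6 and 7 give three of the four inequalities. It remains to prove $T(N)\le e^{CN}$.

Fix a nonnegative Schwartz function $\varphi$ with $\varphi(0)=1$ whose Fourier transform is supported in the unit disc. Suppose $\Theta,\Theta'\in\mathcal M_N$, and some $\theta_0\in\Theta$ has no point of $\Theta'$ within distance $\eta$. Because the points of $\Theta'$ are separated,

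$$\sum_{\theta\in\Theta'}\varphi\big(K(\theta-\theta_0)\big)\le C(K\eta)^{-4}\le\tfrac12$$

for a sufficiently large constant $K$. The same sum over $\Theta$ is at least $1$. Fourier inversion therefore gives $\int_{|\xi|\le K}|\widehat\Theta-\widehat{\Theta'}|\,d\xi\ge c$.

Define the norm

$$\|f\|_*=\sum_{V\in\Gamma}\int_{|\xi|\le K}|f(V,\xi)|\,d\xi.$$

By Lemma 8, there is a constant $C_1$ such that any two maps in $\mathcal M_N$ at Hausdorff distance more than $\eta$ satisfy $\|f_\Theta-f_{\Theta'}\|_*\ge e^{-C_1N}$.

Make $k$ runs for each $V\in\Gamma$, and let $\tilde f$ be the empirical mean of the statistic. Then

$$E\|\tilde f-f_\Theta\|_*\le J^2\pi K^2N/\sqrt k.$$

By Markov's inequality, some $k=e^{O(N)}$ makes this error at most $e^{-C_1N}/3$ with probability at least $2/3$.

Output any $\Theta'\in\mathcal M_N$ with $\|\tilde f-f_{\Theta'}\|_*\le e^{-C_1N}/3$. On the event just described, such a map exists, and it is within Hausdorff distance $\eta$ of $\Theta$. Both maps have separation at least $1$ and $\eta<1/2$, so nearest points define a one-to-one matching. The total number of steps is $J^2k(4N+1)=e^{O(N)}$. *qed.*

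## Appendix C: The Threshold

**Proof of Theorem 3.** In parts (b) and (c) we have $\nu=N^{-o(1)}$. Part (b) follows from Corollary 1, because $e^{-1/(16\sigma^2)}=N^{-1/(16\kappa)}$. Part (c) follows from Lemmas 6 and 7.

For part (a), choose $0<a\le\min(\eta,1/20)$ with $(1/2-6a)^2>4\kappa$. This is possible because $\kappa<1/16$. Assume $\tau^2\le a^2/(32\ln N)$.

*The noise is small.* For a planar Gaussian, $P(|\delta_t|>y)=e^{-y^2/(2\sigma^2)}$. A motion error therefore exceeds $1/2-6a$ with probability at most $N^{-2-c}$, and a sensor error exceeds $a/2$ with probability at most $N^{-4}$.

Generate the survey noise in advance: let $\varepsilon_{b,i,d}$ be the error for landmark $d$ in scan $i$ of the survey of $b$, to be used if $d$ is visible. There are $O(N^3)$ such variables. With probability tending to one, they and all other errors in the first $O(N^2\log N)$ steps satisfy

$$|\delta_t|\le\tfrac12-6a,\qquad|\varepsilon|\le\tfrac a2. \tag{24}$$

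*The map is found.* Fix a landmark $\theta$, and consider a full run of Step 1. With probability tending to one, all its motion errors have length at most $1/2$. The run then reaches distance $N$ from the origin.

At the first time $t\ge1$ with $|s_t|\ge|\theta|$, we have $|s_t|\le|\theta|+3/2$. By rotational invariance, the direction of $s_t$ is uniform. With probability at least $1/(2\pi N)$, it follows that $|s_t-\theta|\le2\le\rho$. Hence $\lceil N\ln N\rceil$ runs find a landmark with probability tending to one. From now on we use coordinates in which the root is at the origin.

*The averages are accurate.* Define an ideal tree by applying the child rule and ordering of Step 3, depth first from the root, to the vectors

$$\theta_d-\theta_b+\varepsilon_{b,0,d}-\varepsilon_{b,0,b},$$

where $d$ ranges over all landmarks not yet in the tree. Under (24), every pair at distance at most $\rho-1$ passes the test, so the tree spans the map. Every tree edge has length at most $\rho-1+2a$.

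The tree is independent of the variables $\varepsilon_{b,i,d}$ with $i\ge1$. If Step 3 is carried out along this tree with correct associations, the error of a final estimate is a sum of at most $N$ independent edge errors, each with covariance $(2\tau^2/N)I$. It exceeds $a$ with probability at most $e^{-a^2/(4\tau^2)}\le N^{-8}$. With probability tending to one, then, all these errors are at most $a$.

*Every association is correct.* On the events above, we show by induction over the steps that the algorithm follows the ideal tree and maintains three bounds:

- Final estimates have error at most $a$.
- Tentative estimates have error at most $2a$.
- The pose estimate has error at most $2a$.

The bounds hold after Step 1. Suppose they hold before a step with target $g$. By (24), the new pose is within $1/2-4a$ of $g$. For each measurement $z$, the point $g+z$ is then within $1/2-7a/2$ of the landmark that produced it.

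If that landmark has an estimate, $g+z$ is at distance less than $1/2$ from it. By separation, $g+z$ is at distance more than $1/2$ from the estimate of every other landmark. All associations, and all decisions to create a landmark, are therefore correct.

Some final landmark is visible at every step:

- During the first approach, the targets are within $\rho-1/2+a/2$ of the root, so the root is visible.
- Along a tree edge, the robot is within $(\rho-1+4a)/2+a+(1/2-4a)\le\rho$ of an endpoint.
- During the survey of $b$, the robot is within $1/2$ of $\theta_b$. It sees $b$ and every landmark within $\rho-1+2a$ of $b$, so the survey agrees with the ideal tree.

The updated pose estimate thus has error at most $3a/2$, and each new tentative estimate has error at most $2a$. The updated pose estimate is also within $1/2$ of $g$, so the next control has length at most $1$. This completes the induction.

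Finding the map takes $O(N^2\log N)$ steps, the surveys take $N(N+1)$ steps, and travel along the tree takes $O(N)$ steps. At the end every landmark has a final estimate with error at most $a\le\eta$. *qed.*
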